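# Approximate Stein Classes Need Jitter: Generic Divergence in Truncated Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated kernelised Stein discrepancy (TKSD) fits a truncated density using test functions that vanish at $m$ sampled boundary points. One expects the fit to improve as $m$ grows. In this paper, we show that this fails for the Gaussian kernel. On a Baire-generic smooth, strictly convex domain in any dimension $d\ge2$, the TKSD estimator of a Gaussian mean is almost surely unbounded as $m\to\infty$. This holds for any prescribed growth of the sample size $n$, including $n=\infty$. We then show that the jitter added to the boundary kernel matrix for numerical reasons restores consistency: a fixed jitter and $m=O(n)$ suffice on every Lipschitz domain. However, no bounded choice of jitter gives the rate $n^{-1/2}$ on generic domains. The negative results come from *planting*, in which a tiny change of the boundary reduces the approximate Stein class, up to a small error, to the multiples of one chosen function.

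## 1. Introduction

A density observed only on a domain $V$ usually has an intractable normalising constant. Stein's identity removes this constant, provided that the test functions vanish on $\partial V$. Williams & Liu (2023) treat the case where $\partial V$ is known only through $m$ random points. They use all functions in the unit ball of a reproducing kernel Hilbert space (RKHS) that vanish at these points. This is an *approximate Stein class*: Stein's identity holds on it up to an error which decreases with $m$.

More boundary points also make the class smaller, and for the Gaussian kernel it can shrink to $\{0\}$. This alone does not decide the behaviour of the estimator, because a minimiser is unaffected by the scale of its objective. We therefore ask: *as the boundary is sampled more finely, does the TKSD estimator approach the true parameter?*

Existing guarantees do not answer this. The consistency theorem of Williams & Liu (2023) assumes that the objective is strongly convex in the limit $m\to\infty$. The general theory of minimum Stein discrepancy estimators (Barp et al., 2019; Oates, 2022) concerns a fixed discrepancy.

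Our contributions are as follows.

- We prove that without regularisation the estimator diverges on generic smooth convex domains, however much data is available.
- We prove that jitter makes it consistent on every Lipschitz domain, even when the exact Stein class is trivial. The amount of jitter needed lies between a polynomial and a quasi-polynomial scale.
- We prove that the rate $n^{-1/2}$ fails generically for every jitter of size $o(m)$.

## 2. Problem Setup

**The Problem.** Let $V\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $q=p_{\theta^\star}$ be a density on $V$. We observe $n$ independent draws from $q$ and, independently, $m$ independent uniform points $x_1',\dots,x_m'$ of $\partial V$. We write $\hat{\mathbb E}$ for the average over the data. We allow $n=\infty$, meaning $\hat{\mathbb E}=\mathbb E_q$.

TKSD is defined through the inverse of the kernel matrix $\mathbf K'$ of the boundary points. Its implementation inverts $\mathbf K'+\epsilon I$ instead (Williams & Liu, 2023, Appendix B), and we call $\epsilon\ge0$ the *jitter*. Put
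$$\lambda=\epsilon/m,\qquad s=\min(m,n).$$
A *schedule* is a sequence $(n_m,\epsilon_m)_{m\ge1}$ with $\lambda_m\to0$. Bounded jitters, including zero, are allowed.

**The Aims.** We aim to determine which schedules give consistency. Our negative results use the Gaussian location model
$$p_\theta(x)\propto\exp\big(\theta^\top x-\tfrac12x^\top\Lambda x\big),\qquad x\in V,\ \theta\in\mathbb R^d,\tag{1}$$
with $\Lambda$ known and positive definite. The domains come from the space $\mathcal V$ of bounded open convex sets with $C^\infty$ boundary of positive curvature. Support functions identify $\mathcal V$ with an open subset of $C^\infty(S^{d-1})$, so it is a Baire space. A property is *generic* if it holds on a countable intersection of dense open sets.

## 3. Background

### 3.1 The Gaussian RKHS

We use $k(x,y)=e^{-|x-y|^2/2}$; any other fixed bandwidth reduces to this by rescaling. Let $\gamma(x)=e^{-|x|^2/2}$. The RKHS $\mathcal G$ consists of the functions $g=\gamma G$, where $G=\sum_\alpha G_\alpha z^\alpha$ is entire with real coefficients and
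$$\|g\|^2=\sum_\alpha\alpha!\,G_\alpha^2=\pi^{-d}\int_{\mathbb C^d}|G(z)|^2e^{-|z|^2}dz<\infty\tag{2}$$
(Steinwart et al., 2006). In particular, $|G(z)|\le\|g\|e^{|z|^2/2}$.

### 3.2 Truncated Kernelised Stein Discrepancy (TKSD)

For $\epsilon>0$, let
$$\|g\|_m^2=\|g\|^2+\frac1{\lambda m}\sum_{i=1}^mg(x_i')^2 .$$
For $\epsilon=0$, let $\|g\|_m=\|g\|$ if $g$ vanishes at every $x_i'$, and $\|g\|_m=\infty$ otherwise. A bounded functional $\xi$ on $\mathcal G$ has the dual seminorm $|\xi|_m=\sup\{\xi(g):\|g\|_m\le1\}$. By the Woodbury identity, or by projection when $\epsilon=0$,
$$|\xi|_m^2=\|\xi\|^2-v^\top(\mathbf K'+\epsilon I)^{-1}v,\qquad v_i=\xi(k(x_i',\cdot)).$$
We write $\langle\cdot,\cdot\rangle_m$ for the associated bilinear form.

Let $\psi_\theta=\nabla\log p_\theta$. The TKSD estimator, in the $V$-statistic form favoured by Williams & Liu (2023), is
$$\hat\theta_m\in\arg\min_\theta\sum_{l=1}^d|\hat\xi_{\theta,l}|_m^2,\qquad \hat\xi_{\theta,l}(g)=\hat{\mathbb E}[\psi_{\theta,l}\,g+\partial_lg].$$
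With $\nu$ the outward normal, define
$$a(g)=\mathbb E_q[g],\qquad b_l(g)=\mathbb E_q[\psi_{\theta^\star,l}\,g+\partial_lg]=\int_V\partial_l(qg)=\oint_{\partial V}qg\nu_l ,$$
and let $\hat a,\hat b_l$ be their empirical versions. In model (1),
$$\hat\theta_{m,l}-\theta_l^\star=-\frac{\langle\hat a,\hat b_l\rangle_m}{|\hat a|_m^2}.\tag{3}$$
The denominator is positive, as the test function $\gamma\prod_i|x-x_i'|^2$ shows. The approximate Stein identity says that $|b_l|_m$ is small. It gives no lower bound on $|a|_m$.

### 3.3 Exact Stein Classes and Analytic Kernels

When the boundary is known, one can use a weight that vanishes on it (Liu et al., 2022; Xu, 2022; Fischer et al., 2025). Vári-Kakas & Wiedmer (2026) obtain parametric rates for an unknown boundary that lies in the zero set of a polynomial.

On other boundaries, $\mathcal G$ may contain no such weight. If a nonzero entire function vanishes on a smooth $\partial V$, then one of its derivatives vanishes on $\partial V$ and has nonzero gradient somewhere on it. A piece of $\partial V$ is then analytic. So for a nowhere analytic boundary the exact Stein class is $\{0\}$, and the limiting objective vanishes for every $\theta$.

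Related rigidity of analytic kernels is known in kriging and optimisation (Vazquez & Bect, 2010; Yarotsky, 2013; Karvonen & Oates, 2026), and Gaussian interpolants can show a Runge phenomenon (Platte, 2011). Gramacy & Lee (2012) argue that jitter has statistical benefits in regression. None of these works treats the ratio (3).

## 4. Planting a Test Function

We first choose a dense family of algebraic domains to perturb. For $z\in\mathbb C^d$, write $w=z_1\cdots z_d$ and $z\cdot z=\sum_jz_j^2$. Let $D(\rho)=\{z:\max_j|z_j|\le\rho\}$.

**Definition 4.1.** A *base* is a domain $V_0\in\mathcal V$ with a real polynomial
$$h=h_1-\eta(z\cdot z)^\kappa-\eta w^{2\kappa+1},\qquad\eta>0,\quad\deg h_1<2\kappa,$$
such that $h>0$ in $V_0$, $h=0$ on $\partial V_0$, the set $X=\{z\in\mathbb C^d:h(z)=0\}$ is connected, and $\nabla h\ne0$ on $X$.

**Lemma 4.2.** *The domains of bases are dense in $\mathcal V$.*

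This follows from Bertini's theorem; see Appendix A.1.

Fix a base, and $R\ge1$ with $\overline V_0\subset(-R,R)^d$. From here on $K$ is a large integer. Positive constants $c,C$ may change from line to line, but never depend on $K,m,n$. A quantity is *negligible* if it is $O(e^{-cK^2})$.

**Definition 4.3.** A sequence of real polynomials $P=P_K=hQ_K$ is *admissible* if $\deg Q_K\le CK$, the coefficients of $Q_K$ are bounded by $C^K$, and $|Q_K|\ge C^{-K}$ on $\partial V_0$.

For a bounded functional $\xi$ on $C^1([-R,R]^d)$ and a polynomial $U$, set
$$[\xi]_U=\sum_{\alpha\ne0}K^{-|\alpha|}|\xi(x^\alpha\gamma U)|,\qquad\|\xi\|_*=\sum_\alpha(2R)^{-|\alpha|}|\xi(x^\alpha\gamma)|.$$

**Proposition 4.4 (Planting).** *Let $P$ be admissible. For large $K$ there are real polynomials $U=U_K$, numbers $M=M_K>0$, and domains $V_K\to V_0$ in $\mathcal V$ with the following properties.*

*(i) $U=0$ on $\partial V_K$. Both $\sup_{D(2R)}|U-P|$ and the Hausdorff distance between $\partial V_K$ and $\partial V_0$ are negligible.*

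*(ii) Suppose that $K\to\infty$, $K=o(\log m)$ and $\lambda\le e^{-K^9}$, and that the boundary points are drawn from $\partial V_K$. With probability tending to one, there is a functional $u$ with $c\le|u|_m\le C$ such that, for all $\xi$,*
$$|M\xi-\xi(\gamma U)\,u|_m\le C[\xi]_U+e^{-cK^2}\|\xi\|_*.\tag{4}$$
*The same bound holds with $P$ in place of $U$.*

The proof is in Appendix A.2. The complex zero set of $U$ passes close to both $\{h=0\}$ and $\{Q_K=0\}$. Smallness at the boundary samples propagates along this set, which makes every test function nearly divisible by $U$. A large leading monomial in $U$ then limits the variation of the quotient.

The bound (4) reduces TKSD to a method of moments with one test function. Indeed, if $A,B$ are scalars with $|M\hat a-Au|_m=o_P(|A|)$ and $|M\hat b_l-Bu|_m=o_P(|B|)$, then (3) gives
$$\hat\theta_{m,l}-\theta_l^\star=-\frac BA\,(1+o_P(1)).\tag{5}$$
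We plant two poor test functions:
$$P^{\rm tilt}=h\,(x_1+R+1)^K,\qquad P^{\rm osc}=\frac{\Delta^K(h^{2K+1})}{(2K+1)!}.$$
The second is modelled on Rodrigues' formula for orthogonal polynomials.

**Lemma 4.5.** *Both sequences are admissible. For both, $\sigma=\|P\|_{L^2(V_0)}$ and $\tau=\max_l\|\partial_lP\|_{L^2(V_0)}$ satisfy $\sigma\ge C^{-K}$ and $\tau/\sigma\to\infty$. For $q$ of the form (1),*
$$\sum_\alpha K^{-|\alpha|}\Big|\int_{V_0}q\,x^\alpha\gamma P^{\rm osc}\Big|\le C^KK^{-K}.\tag{6}$$

The proof is in Appendix A.3. Thus $P^{\rm osc}$ has factorially small moments, while its slope at the boundary is at worst exponentially small.

## 5. Consistency Analysis

### 5.1 Divergence with Too Little Jitter

**Theorem 5.1.** *Fix $\Lambda$ and $\theta^\star$ in model (1), and a schedule satisfying*
$$\lambda_m\le\exp\big(-(\log s_m)^9\big)\quad\text{for infinitely many }m.\tag{7}$$
*Then for generic $V\in\mathcal V$,*
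$$\limsup_{m\to\infty}\mathbb P\big(|\hat\theta_m-\theta^\star|>t\big)=1\quad\text{for every }t>0.$$
*In particular, $\sup_m|\hat\theta_m|=\infty$ almost surely.*

The proof is in Appendix A.4. Condition (7) holds for zero jitter and *any* sample sizes $n_m$. It also holds for any bounded jitter when $n$ is fixed and $m\to\infty$, which is the first limit taken in the analysis of Williams & Liu (2023).

The approximate Stein identity remains valid on these domains, by (8) below. With moderate amounts of data, the failure arises because sampling noise swamps $a$. With infinite data, it arises because a small unsampled part of the boundary dominates both $a$ and $b_l$.

### 5.2 Consistency with Enough Jitter

The positive result covers general exponential families.

**Assumption 5.2.** The density $q$ extends to a positive $C^1$ function near $\overline V$. The score is $\psi_\theta=\psi_{\theta^\star}+J(x)(\theta-\theta^\star)$, where $\theta\in\mathbb R^p$, the matrix $J$ is continuous on $\overline V$, and $Jv\not\equiv0$ for every $v\ne0$.

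**Theorem 5.3.** *Let $V$ be any bounded Lipschitz domain and let Assumption 5.2 hold. For every schedule,*
$$|b_l|_m\le C\sqrt\lambda+O_P(m^{-1/2}).\tag{8}$$
*If $\liminf\lambda_ms_m>0$, then*
$$|\hat\theta_m-\theta^\star|=O_P\!\left(\exp\Big(-c\,\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\Big)\right).$$
*In particular, the estimator is consistent for any fixed $\epsilon>0$ and $m=O(n)$.*

The proof, in Appendix A.5, shows that the signal is of larger order than $\sqrt\lambda$, although both may tend to zero. No assumption on a limiting Hessian is needed.

**Remark 5.4.** If $\partial V$ lies in the zero set of a nonzero polynomial, the same proof gives the error $O_P(\sqrt\lambda+s^{-1/2})$ whenever $s\to\infty$. Balls and polytopes, the usual benchmarks, therefore cannot show the divergence in this regime.

### 5.3 Failure of the Parametric Rate

**Theorem 5.5.** *Fix $\Lambda$ and $\theta^\star$ in model (1), and any schedule with finite $n_m$. Then for generic $V\in\mathcal V$,*
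$$\limsup_{m\to\infty}\mathbb P\big(\sqrt{n_m}\,|\hat\theta_m-\theta^\star|>t\big)=1\quad\text{for every }t>0.$$

The proof plants $P^{\rm tilt}$ with slowly growing $K$, which inflates the variance without bound; see Appendix A.6.

## 6. Discussion

We have shown that an accurate approximate Stein identity does not ensure an accurate estimator. For the Gaussian kernel, $\lambda\ge c/s$ gives consistency on all Lipschitz domains, whereas $\lambda\le e^{-(\log s)^9}$ gives divergence on generic smooth convex ones. The failure belongs to the estimator, since a Gaussian truncated to a convex set can be learned with no boundary information (Lee et al., 2024). In practice, the jitter should be treated as a statistical parameter and should not be reduced merely because the arithmetic permits it.

There are several limitations. We do not settle the range between the two scales of $\lambda$, or whether the rate in Theorem 5.3 is optimal. Genericity is topological, the generic set depends on the schedule and the model, and the bad values of $m$ form a subsequence that may be very sparse. Finally, we treat a fixed bandwidth and the $V$-statistic only.

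## A. Proofs

### A.1 Proof of Lemma 4.2

Let $V\in\mathcal V$ and $r\ge2$. On a large ball, take a smooth function that is positive in $V$, negative outside $\overline V$, and has nonzero gradient on $\partial V$. Approximate it in $C^{r+1}$ by a polynomial $h_1$. Choose $2\kappa>\max(1,\deg h_1)$, and then $\eta$ small.

Bertini's theorem states that a general hyperplane meets a smooth irreducible complex affine variety of dimension at least two transversally, in an irreducible set (Jouanolou, 1983). Apply it to the graph of $h$. Real hyperplanes are Zariski dense, so adding a suitable arbitrarily small real affine function to $h_1$ makes $X$ connected, with $\nabla h\neq0$ on $X$. The part of the ball where $h>0$ is then a domain of $\mathcal V$ which is $C^r$-close to $V$. ∎

### A.2 Proof of Proposition 4.4

Write $Q=Q_K$, and set
$$N=K^2,\qquad\omega=w/(4R)^d,\qquad S=Q+\omega^N,\qquad U=hS-\delta,\qquad Z=\{z\in\mathbb C^d:U(z)=0\}.$$
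The top-degree part of $U$ is $-\eta\mu$, where $\mu=w^{2\kappa+1}\omega^N$ has degree $L=O(K^2)$. Put $M=\|\gamma\mu\|$, so that $\log M=O(K^2\log K)$.

Let $\mathbf 1=(1,\dots,1)$. Choose $\delta\in[e^{-K^3},2e^{-K^3}]$ at distance at least $e^{-K^3}/(2L)$ from each of the $L-1$ critical values of $\zeta\mapsto(hS)(\zeta\mathbf1)$.

Since $|\omega|\le1/2$ on $D(2R)$, the difference $U-P$ is negligible there. On any fixed bounded set, $S$, $U$ and their gradients are at most $C^N=\delta^{-o(1)}$.

Let $\Omega=\{z:\min_j|z_j|\ge R_1\}$, where $R_1\ge8R$ is a large constant. On $\Omega$ we have $|w|\ge R_1^{d-1}\max_j|z_j|$. It follows that $|h|\asymp|w|^{2\kappa+1}$, $|\omega|\ge2$ and $|Q|\le|\omega|^{CK}$ there. Hence
$$|U|\asymp|\mu|\ge1\quad\text{on }\Omega.\tag{9}$$

**Step 1: the perturbed domain.** By the Nullstellensatz, there is a real polynomial vector field $v$ with $v\cdot\nabla h=1$ on $X$. Let $\Phi(z,t)$ be the complex-time flow of $v/(v\cdot\nabla h)$. It is defined for small $t$ near any bounded part of $X$, and $h(\Phi(z,t))=h(z)+t$.

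Suppose $y$ lies in a fixed bounded part of $X$ and $|S(y)|>\delta^{1/4}$. Then $S(\Phi(y,t))=S(y)(1+o(1))$ uniformly for $|t|\le\delta^{1/2}$. By Rouché's theorem, the equation $tS(\Phi(y,t))=\delta$ has exactly one root $t(y)$ in this disc. This root is holomorphic in $y$, and real for real $y$.

Admissibility gives $|S|\ge C^{-K}$ within complex distance $C_1^{-K}$ of $\partial V_0$, for some $C_1$. By Cauchy's estimates, each derivative of $t(y)$ on $\partial V_0$ is negligible. So $y\mapsto\Phi(y,t(y))$ maps $\partial V_0$ diffeomorphically onto the boundary of a domain $V_K$, with $V_K\to V_0$ in $\mathcal V$. This proves (i).

For the remaining steps, let $g=\gamma G$ satisfy $\|g\|_m\le1$, and put $\Gamma(y)=G(\Phi(y,t(y)))$. All estimates are uniform in $g$.

**Step 2: from the samples to the boundary.** Cover $\partial V_0$ by finitely many real-analytic charts, which complexify to charts of $X$. In these charts, $\Gamma$ is holomorphic and bounded by $C$ on polydiscs of radius $\varrho=C^{-K}$ about real points.

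Cover $\partial V_0$ by at most $C^K$ chart cubes of half-side $\varrho/4$. Divide each cube into cells of side $\varrho/(C_2K^{18})$, with $C_2$ large. There are at most $C^K$ cells, and a sample pulled back to $\partial V_0$ falls in each with probability at least $C^{-K}$. As $K=o(\log m)$, Chernoff's bound shows that, with probability tending to one, every cell contains at least $mC^{-K}$ samples. We work on this event. Since $m^{-1}\sum_ig(x_i')^2\le\lambda$, every cell has a point at which $|\Gamma|^2\le C^K\lambda$.

On each cube, the Taylor polynomial of degree $K^9$ approximates $\Gamma$ within $C2^{-K^9}$. By Markov's polynomial inequality, its gradient is at most $CK^{18}/\varrho$ times its supremum. For large $C_2$, this supremum is therefore at most twice the largest modulus at the selected points. Thus
$$|\Gamma|\le e^{-cK^9}\quad\text{on }\partial V_0.\tag{10}$$

**Step 3: the part of $Z$ near $X$.** We claim that for each fixed $\rho'\ge R$ there are $\beta\in(0,1/10]$ and $c_1>0$ such that
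$$|G(z)|\le e^{-c_1K^9}\quad\text{whenever }z\in Z\cap D(\rho')\text{ and }|S(z)|\ge\delta^\beta.\tag{11}$$

Choose a bounded, connected, relatively open set $X'\subset X$ containing $X_0=X\cap D(\rho'+1)$. We use the two-constants theorem: there is $\vartheta\in(0,1]$ such that every plurisubharmonic $\varphi\le0$ on $X'$ with $\varphi\le-1$ on $\partial V_0$ satisfies $\varphi\le-\vartheta$ on $X_0$.

To see this, suppose there are such functions $\varphi_i$ with $\sup_{X_0}\varphi_i\ge-2^{-i}$. The functions $2^i\varphi_i$ are bounded in $L^1_{\rm loc}$, by the compactness theorem for subharmonic functions (Hörmander, 1994). Then $\sum_i\varphi_i\not\equiv-\infty$ is plurisubharmonic and equals $-\infty$ on $\partial V_0$. This is impossible, because open subsets of $\mathbb R^{d-1}$ are not pluripolar in $\mathbb C^{d-1}$.

Choose bounds $|\Gamma|\le C_3$ and $|S|\le\bar S=C^N$ on $X'$, with $C_3,\bar S\ge1$. Let $j=\lfloor c'K^6\rfloor$ with $c'$ small. Where $|S|>\delta^{1/4}$, define
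$$\varphi=\max\Big\{\log\frac{|\Gamma|}{C_3}+j\log\frac{|S|}{\bar S},\ \frac j5\log\delta\Big\},$$
and elsewhere put $\varphi=(j/5)\log\delta$. This function is constant on $\{|S|<\delta^{1/5}\}$, so it is plurisubharmonic on all of $X'$. It is nonpositive, and by (10) it equals $(j/5)\log\delta$ on $\partial V_0$. With $\beta=\vartheta/10$, we obtain $\varphi\le2\beta j\log\delta$ on $X_0$.

For $z$ as in (11), we have $|h(z)|\le\delta^{9/10}$. The point $y=\Phi(z,-h(z))$ lies in $X_0$ and satisfies $|S(y)|\ge\delta^\beta/2$. By uniqueness of the root, $t(y)=h(z)$, so $\Gamma(y)=G(z)$. Hence
$$\log\frac{|G(z)|}{C_3}\le2\beta j\log\delta-j\log\frac{\delta^\beta}{2\bar S}=(\beta-o(1))\,j\log\delta,$$
which proves (11).

**Step 4: the rest of $Z$.** We claim that
$$|G|\le e^{-cK^6}\quad\text{on }Z\cap D(13R_1).\tag{12}$$
Let $z^0$ be a point of this set, and put $T=e\max(1,\sup_{D(13R_1)}|h|)$. Let $\Pi$ be the complexification of a real two-dimensional subspace contained in no coordinate hyperplane. The zeros of $w$ in $\Pi$ are complex multiples of real vectors. So $w$ and $z\cdot z$ have no common zero in $\Pi\setminus\{0\}$. By homogeneity, for all sufficiently large $z\in z^0+\Pi$,
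$$|w|\ge c|z|^d\quad\text{or}\quad|h_1-\eta(z\cdot z)^\kappa|\ge c|z|^{2\kappa}.$$

If $|S(z)|\le1$, then $|\omega|^N\le1+|Q|$, which gives $|w|\le C(1+|z|)^{C/K}$. If also $|h(z)|\le T$, a bound of the same form holds for $|h_1-\eta(z\cdot z)^\kappa|$. For large $K$, therefore, all such points of $z^0+\Pi$ lie in a polydisc $D(\rho')$, with $\rho'\ge13R_1$ independent of $K$ and $z^0$. Apply Step 3 with this $\rho'$.

If $|S(z^0)|\ge\delta^\beta$, then (11) applies directly. Otherwise $z^0$ belongs to the compact set
$$Y=\{z\in Z\cap(z^0+\Pi):|S|\le\delta^\beta,\ |h|\le T\}.$$
The analytic set $Z\cap(z^0+\Pi)$ has no isolated points, and $h\ne0$ on it. We may therefore apply the maximum principle to $G/h^j$ on $Y$, now with $j=\lfloor c_1K^6/2\rfloor$.

At a relative boundary point of $Y$, either $|S|=\delta^\beta$ or $|h|=T$. In the first case $|h|\ge\delta$ and (11) holds. In the second case we use $|G|\le C$. Thus
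$$|G(z^0)|\le(T/e)^j\max\{e^{-c_1K^9+jK^3},\,CT^{-j}\}\le Ce^{-j},$$
which proves (12).

**Step 5: division by $U$.** We use the Weierstrass division formula. Define the entire functions
$$F(z)=\frac1{2\pi i}\oint\frac{G(z+\zeta\mathbf1)}{U(z+\zeta\mathbf1)}\frac{d\zeta}\zeta,\qquad E=G-UF,$$
where the contour encloses $0$ and all roots $\zeta_1,\dots,\zeta_L$ of $\zeta\mapsto U(z+\zeta\mathbf1)$. This polynomial has the constant leading coefficient $c_0=-\eta(4R)^{-dN}$. By (9), $|\zeta_i|\le R_1+\max_j|z_j|$.

Write $z^{(i)}=z+\zeta_i\mathbf1$ and $U'=\mathbf1\cdot\nabla U$. The product $\Xi(z)=\prod_iU'(z^{(i)})$ is a constant multiple of the discriminant, and is a polynomial in $z$ of degree at most $L^2$. If $v_1,\dots,v_{L-1}$ are the critical values used to choose $\delta$, then
$$|\Xi(0)|=L^L|c_0|\prod_i|\delta-v_i|\ge e^{-CK^5}.$$
When the roots are distinct and nonzero, the residue theorem gives
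$$\Xi(z)E(z)=-\sum_iG(z^{(i)})\,\frac{U(z)-U(z^{(i)})}{\zeta_i}\prod_{i'\ne i}U'(z^{(i')}).$$
For $z\in D(6R_1)$, each $z^{(i)}$ lies in $Z\cap D(13R_1)$. By (12) and continuity, $|\Xi E|\le LC^{NL}e^{-cK^6}$ on $D(6R_1)$.

To remove $\Xi$, we use the Ehrenpreis–Malgrange inequality
$$|\Xi(0)|\sup_{D(\rho)}|E|\le2^{\deg\Xi}\sup_{D(3\rho)}|\Xi E|.$$
To verify it, restrict to a complex line through $0$ and rescale so that $\rho=1$. Each zero $\zeta_0$ of $\Xi$ with $|\zeta_0|\le2$ satisfies $|\zeta-\zeta_0|\ge|\zeta_0|/2$ on $|\zeta|=3$. Divide by these factors and apply the maximum principle. The other zeros satisfy the same inequality on $|\zeta|\le1$, where we divide by the remaining factors. We conclude that
$$|E|\le e^{-K^5}\quad\text{on }D(2R_1).\tag{13}$$

**Step 6: the quotient.** Expand $G/U=\sum_{\alpha\in\mathbb Z^d}f_\alpha z^\alpha$ in the interior of $\Omega$. The coefficients are real and linear in $g$. Laurent monomials are orthogonal on $\Omega$ for the weight $e^{-|z|^2}$. Moreover, a monomial with nonnegative exponents has at least the fraction $e^{-dR_1^2}$ of its squared norm (2) on $\Omega$. Together with (9), this gives
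$$\|\gamma U\|\le CM,\qquad|f_\alpha|\le\frac C{\|\gamma\mu x^\alpha\|}\le\frac{C}{M}K^{-|\alpha|}\quad(\alpha\ge0).\tag{14}$$
The last inequality holds because every exponent of $\mu$ is at least $N=K^2$.

Let $f=\sum_{\alpha\ge0}f_\alpha z^\alpha$. On the torus $|z_1|=\dots=|z_d|=2R_1$, the bounds (9) and (13) give $|G/U-F|\le Ce^{-K^5}$. Comparing coefficients yields $|F-f|\le Ce^{-K^5}$ on $D(2R)$. Therefore $M|G-Uf|\le e^{-K^2}$ on $D(2R)$.

Define $u(g)=Mf_0$. By (14), $|u|_m\le C$. Testing on $\gamma U/(CM)$, which vanishes at every sample, gives $|u|_m\ge c$. Finally,
$$M\xi(g)-\xi(\gamma U)u(g)=\sum_{\alpha\ge0,\ \alpha\ne0}Mf_\alpha\,\xi(x^\alpha\gamma U)+\xi\big(\gamma M(G-Uf)\big).$$
For $\Theta$ holomorphic near $D(2R)$, Cauchy's estimates give $|\xi(\gamma\Theta)|\le\|\xi\|_*\sup_{D(2R)}|\Theta|$. This proves (4). Applying the same bound to $\Theta=z^\alpha(U-P)$ gives the version with $P$. ∎

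### A.3 Proof of Lemma 4.5

Admissibility of $P^{\rm tilt}$ is immediate. For $j\ge2$ and any polynomial $f$,
$$\Delta(h^jf)\equiv j(j-1)h^{j-2}(\nabla h\cdot\nabla h)f\pmod{h^{j-1}}.$$
Hence $P^{\rm osc}=hQ$, with $Q=|\nabla h|^{2K}$ on $\partial V_0$. For entire $F$, Cauchy's estimates give
$$|\Delta^KF(z)|\le d^K(2K)!\,\rho^{-2K}\sup_{z+D(\rho)}|F|.\tag{15}$$
Taking $\rho=1$ shows that $|P^{\rm osc}|\le C^K$ on fixed bounded sets. As $|h|\ge c$ on the torus of radius $R_1$, the coefficients of $Q$ are at most $C^K$. So $P^{\rm osc}$ is admissible.

All derivatives of $h^{2K+1}$ up to order $2K$ vanish on $\partial V_0$, so
$$\int_{V_0}P^{\rm osc}F=\frac1{(2K+1)!}\int_{V_0}h^{2K+1}\Delta^KF.\tag{16}$$
Take $F=q\gamma x^\alpha$, which is entire, and $\rho=\sqrt K$ in (15). The integral is then at most $C^KK^{-K}(R+\sqrt K)^{|\alpha|}$ in modulus. Summing over $\alpha$ proves (6).

For either sequence, $|\nabla P|\ge C^{-K}$ on $\partial V_0$, and the second derivatives of $P$ are at most $C^K$. Hence $\sigma\ge C^{-K}$.

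Also $P/\sigma\to0$ weakly in $L^2(V_0)$. For $P^{\rm osc}$, this is because (16) vanishes when $F$ is a polynomial of degree below $2K$. For $P^{\rm tilt}$, the ratio $P/\sigma$ tends to zero uniformly on compact subsets of $V_0$. If $\tau/\sigma$ were bounded along a subsequence, Rellich's theorem would give a strong limit of norm one, a contradiction. ∎

### A.4 Proof of Theorem 5.1

Let $\mathcal O_j$ be the set of $V\in\mathcal V$ for which $\mathbb P(|\hat\theta_m-\theta^\star|>j)>1-1/j$ for some $m\ge j$. It suffices to show that each $\mathcal O_j$ is open and dense.

For fixed $m$, the expression (3) is continuous in the data and boundary points at almost every configuration. Their joint law depends weakly continuously on $V$, and $a,b_l$ are norm-continuous in $V$. The portmanteau theorem shows that $\mathcal O_j$ is open.

For density, fix a base and $r\ge2$. By Lemma 4.2, it suffices to find a sequence $m\to\infty$, and domains in $\mathcal V$ tending to $V_0$ in $C^r$, along which $|\hat\theta_m-\theta^\star|\to\infty$ in probability. Pass to a subsequence on which the inequality in (7) and one of the following cases hold. In all cases $\|\hat a\|_*$ and $\|\hat b_l\|_*$ are bounded.

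**Case 1: $n$ is constant.** Let $K\to\infty$ slowly enough for Proposition 4.4(ii) to apply. Plant $P=P^{\rm tilt}$ and take $V=V_K$. At a negligible cost in total variation, we may draw the data from $V_0$ instead.

Almost surely, one data point $x^*$ has the strictly largest first coordinate, and it dominates all the sums. Thus
$$A:=\hat a(\gamma P)\sim\frac{\gamma(x^*)P(x^*)}n,\qquad B:=\hat b_1(\gamma P)\sim\frac{KA}{x_1^*+R+1}.$$
Moreover, $A$ is bounded away from zero, $[\hat a]_P=O(A/K)$ and $[\hat b_1]_P=O(B/K)$. By (4) and (5), the error tends to infinity.

**Case 2: $n\to\infty$ and $\log n=O(\log m)$.** Let $K=\lceil\log n/\log\log n\rceil$. Then $K=o(\log s)$, so (7) ensures that Proposition 4.4(ii) applies. Also $C^K=n^{o(1)}$ and $K^K=n^{1-o(1)}$. Plant $P=P^{\rm osc}$ and take $V=V_K$. Since $ne^{-cK^2}\to0$, we may again draw the data from $V_0$.

Choose $l$ attaining $\tau$, and put $A=\hat a(\gamma P)$ and $B=\hat b_l(\gamma P)$. These are averages of independent variables bounded by $C^K$, with standard deviations of order $\sigma$ and $\tau$ respectively. The mean of $B$ is zero by Stein's identity. By (6), the mean of $A$ is at most $n^{-1+o(1)}=o(\sigma/\sqrt n)$ in modulus.

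The Berry–Esseen error is at most $C^K/\sqrt n\to0$. Hence $\sqrt n|A|/\sigma$ and $\sqrt n|B|/\tau$ are bounded, and bounded away from zero, in probability. Bounding each term of the remainders by its mean and standard deviation gives
$$\mathbb E[\hat a]_P\le\frac{C\sigma}{K\sqrt n}+C^KK^{-K},\qquad\mathbb E[\hat b_l]_P\le\frac{C\tau}{K\sqrt n}.$$
So (5) applies, and $|\hat\theta_{m,l}-\theta^\star_l|$ is of order $\tau/\sigma\to\infty$ in probability.

**Case 3: $\log n/\log m\to\infty$, including $n=\infty$.** Let
$$K=\lceil(4r+2d+3)\log m/\log\log m\rceil,\qquad\rho=m^{-2}.$$
Again Proposition 4.4(ii) applies, and $C^K=m^{o(1)}$. Plant $P^{\rm osc}$.

Fix a smooth $\chi\ge0$ supported in the unit ball, with $\chi(0)=1$, and pick $y_0\in\partial V_K$. Form $V$ by moving each $y\in\partial V_K$ along the outward normal through the distance $\rho^{r+1}\chi((y-y_0)/\rho)$. These domains tend to $V_0$ in $C^r$, and so eventually lie in $\mathcal V$. The boundary samples from $\partial V$ and from $\partial V_K$ differ by $O(m\rho^{d-1})\to0$ in total variation. Therefore (4) still holds with probability tending to one.

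Let $\mathcal B=V\setminus V_K$. Then
$$\operatorname{vol}\mathcal B\asymp\rho^{r+d},\qquad\int_{\mathcal B}\operatorname{dist}(x,\partial V_K)\,dx\asymp\rho^{2r+d+1}.$$
Put $\ell=|\nabla U(y_0)|\ge C^{-K}$, and choose $l$ with $|\partial_lU(y_0)|\ge\ell/\sqrt d$. On $\mathcal B$ we have $\nabla U=\nabla U(y_0)+o(\ell)$. Hence $U$ has constant sign there, and $|U|\asymp\ell\operatorname{dist}(\cdot,\partial V_K)$.

By (6) and Proposition 4.4(i), the total contribution of $V_K$ to $|a(\gamma U)|+[a]_U$ is at most $m^{-(4r+2d+3)+o(1)}$, which is $o(\ell\rho^{2r+d+1})$. Since $U$ vanishes on $\partial V_K$, we also have $b_l(x^\alpha\gamma U)=\int_{\mathcal B}\partial_l(qx^\alpha\gamma U)$. With $A=a(\gamma U)$ and $B=b_l(\gamma U)$, it follows that
$$|A|\asymp\ell\rho^{2r+d+1},\qquad|B|\asymp\ell\rho^{r+d},\qquad[a]_U=o(|A|),\qquad[b_l]_U=o(|B|).$$

Passing to $\hat a$ and $\hat b_l$ changes these four quantities by $O_P(C^K/\sqrt n)$. Both this error and $e^{-cK^2}$ are smaller than every negative power of $m$. So (5) applies, and $|\hat\theta_{m,l}-\theta^\star_l|$ is of order $\rho^{-(r+1)}=m^{2r+2}$ in probability. ∎

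### A.5 Proof of Theorem 5.3 and Remark 5.4

The functional $b_l$ is the expectation of $g\mapsto|\partial V|\,m^{-1}\sum_i(qg\nu_l)(x_i')$. This is an average of bounded independent elements of a Hilbert space, so it is within $O_P(m^{-1/2})$ of $b_l$ in norm. By Cauchy–Schwarz, its seminorm $|\cdot|_m$ is at most $C\sqrt\lambda$. Since $|\cdot|_m\le\|\cdot\|$, this proves (8).

Let $a_{l,v}(g)=\mathbb E_q[(Jv)_l\,g]$, with empirical version $\hat a_{l,v}$. In the same way, $\|\hat b_l-b_l\|$ and $\sup_{|v|=1}\|\hat a_{l,v}-a_{l,v}\|$ are $O_P(n^{-1/2})$. Comparing the objective at $\hat\theta_m$ and at $\theta^\star$ gives
$$|\hat\theta_m-\theta^\star|\ \inf_{|v|=1}\max_l|\hat a_{l,v}|_m\le2\Big(\sum_l|\hat b_l|_m^2\Big)^{1/2}=O_P(\sqrt\lambda+s^{-1/2}).\tag{17}$$

By compactness of the unit sphere, there are finitely many balls in $V$ with the following property. For each unit vector $v$, some coordinate satisfies $|(Jv)_l|\ge c$ throughout one of the balls. Let $x_0$ be the centre of that ball, and take
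$$g_j(x)=\gamma(x)\Big(1-\frac{|x-x_0|^2}{(\operatorname{diam}V)^2}\Big)^j.$$
This function is nonnegative on $\overline V$, and is at most $e^{-cj}$ on the part of $\overline V$ outside the ball. For large $j$, using (2),
$$|a_{l,v}(g_j)|\ge cj^{-d/2},\qquad\|g_j\|_m^2\le C^j(2j)!+\lambda^{-1}e^{-2cj}.$$

Choose $j=\lfloor\log(1/\lambda)/(4\log\log(1/\lambda))\rfloor$. Then $C^j(2j)!\le\lambda^{-1/2-o(1)}$, so the second term dominates and $|a_{l,v}|_m\ge\sqrt\lambda\,e^{c'j}$. When $\lambda s\ge c$, the empirical errors are $O_P(\sqrt\lambda)$. Hence (17) gives $|\hat\theta_m-\theta^\star|=O_P(e^{-c'j})$, as claimed.

For Remark 5.4, let $H\not\equiv0$ be a polynomial vanishing on $\partial V$, and choose the balls so that $H(x_0)\ne0$. Testing on $H^2g_j$ with a fixed large $j$ gives $|a_{l,v}|_m\ge c$. The conclusion follows from (17). ∎

### A.6 Proof of Theorem 5.5

As in Appendix A.4, it suffices to make $\sqrt n|\hat\theta_m-\theta^\star|\to\infty$ in probability along domains tending to a given base. If $n_m$ has a constant subsequence, Case 1 applies. Otherwise $n\to\infty$. Let $K\to\infty$ so slowly that $K=o(\log s)$ and $\lambda\le e^{-K^9}$. Plant $P=P^{\rm tilt}$, take $V=V_K$, and choose $l$ attaining $\tau$.

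Put $A=a(\gamma U)$. Since $P\ge h>0$ in $V_0$, Proposition 4.4(i) gives $c\le A\le C\sigma$ and $[a]_U=O(A/K)$. We also have $\|\hat a-a\|_*+\|\hat b_l-b_l\|_*=O_P(n^{-1/2})$. By (4),
$$|Ma-Au|_m=o(A),\qquad M|\hat a-a|_m=O_P(C^K/\sqrt n)=o_P(A).$$

The functional $b_l$ annihilates every $x^\alpha\gamma U$, so $M|b_l|_m$ is negligible. The population bias $\beta_m=-\langle a,b_l\rangle_m/|a|_m^2$ is therefore negligible too, and it depends only on the boundary points. From (3),
$$\hat\theta_{m,l}-\theta_l^\star-\beta_m=-\frac{\langle\hat a,\hat b_l-b_l\rangle_m+\beta_m\langle\hat a,\hat a-a\rangle_m+\langle\hat a-a,\,b_l+\beta_ma\rangle_m}{|\hat a|_m^2}.$$
The last two terms contribute $o_P(n^{-1/2})$.

Let $B=\hat b_l(\gamma U)$. As in Case 2, (4) gives $|M(\hat b_l-b_l)-Bu|_m=o_P(\tau/\sqrt n)$. Therefore
$$\sqrt n\,(\hat\theta_{m,l}-\theta_l^\star)=\sqrt n\,\beta_m-\frac\tau A\Big(\frac{\sqrt n\,B}\tau+o_P(1)\Big).$$
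The variable $\sqrt nB/\tau$ is independent of $\beta_m$. By the Berry–Esseen theorem, it is asymptotically normal with variance bounded above and below. Since $\tau/A\ge c\tau/\sigma\to\infty$, the probability that the left side lies in any fixed bounded interval tends to zero. ∎
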